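# A SHARP LOWER BOUND THEORY FOR ITERATIVE SUPPORT SHRINKING IN BOX-CONSTRAINED TRUNCATED REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu and Gao introduced an iterative support shrinking algorithm for a truncated, box-constrained CT model. For non-Lipschitz potentials, they showed that the nonzero image gradients of the iterates eventually exceed some positive constant. We replace this by an explicit threshold valid at every iteration: any gradient below it vanishes at the next step. For the truncated $\ell_p$ potential and normalized data on $N$ pixels, the threshold is at least of order $N^{-1/(1-p)}$, whereas the earlier argument gives a constant exponentially small in the number of edge pixels. Denoising examples show that this order and the leading constant of the limiting bound are optimal. We also settle the convergence question left open in that work, with subproblems solved exactly. The unmodified algorithm converges whenever the potential is definable in an o-minimal structure, which covers the truncated $\ell_p$ and logarithmic potentials. Under the original assumptions alone, it can fail to converge.

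## 1. Introduction.

In sparse-view X-ray computed tomography (CT), an image $u\in\mathbb R^N$ has to be recovered from data
$$g=Au+\varepsilon,$$
where the projection matrix $A$ has far fewer rows than columns and $\varepsilon$ is noise. A standard remedy for the missing information is to penalize the image gradient [12]. Nonconvex penalties produce sharper edges than total variation. Truncating them, so that they are constant for large gradients, also protects contrast [18].

The mathematical form of edge preservation is the *lower bound theory*: a gradient is either zero or larger than a fixed constant. For local minimizers it goes back to Nikolova [11]. It was developed for sparse recovery in [8], for box-constrained anisotropic models in [7], and for isotropic models in [20, 21].

Lower bounds for the iterates of an algorithm are a separate matter, and they are the key step in the convergence analysis of support shrinking methods [19, 15]. For separable penalties, Wang, Zeng and Wang [13] showed that a large weight forces a coordinate to vanish permanently. For anisotropic penalties, Wu, Lin and Zhao [17] used sign-preserving test vectors, with a constant defined by a maximum over all supports and sign patterns.

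The work closest to ours is that of Wang, Wu and Gao [14]. They considered an isotropic truncated model with box constraints and solved it by an iterative support shrinking algorithm with proximal general linearization (ISSAPGL). Their main result [14, Theorem 3.2] concerns potentials with $\varphi'(0^+)=+\infty$. It gives $\tilde K$ and $\eta>0$ such that all nonzero gradients of the iterates exceed $\eta$ after step $\tilde K$.

That theorem gives no estimate of $\tilde K$. Its proof is an induction over the sorted nonzero gradients, and each stage multiplies the admissible value of $\varphi'$ by a factor that grows with $N$. For the truncated $\ell_p$ potential, the resulting $\eta$ is exponentially small in the number of edge pixels. Moreover, convergence of the iterates is left open in [14] because of the kinks of $\varphi$. Convergent algorithms are known when the truncation is smoothed [9].

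In this paper we keep the model and the iteration of [14]. Our contributions are the following.

- For every continuous, concave, nondecreasing potential with $\varphi(0)=0$, and at every step $k$, a gradient survives the step only if its weight satisfies
$$w_i^k\le\sqrt{(\alpha\mu^2+\rho N)\,F(u^k)}.$$
Here $F$ is the objective, $\alpha$ and $\rho$ are the fidelity and proximal parameters, and $\mu=\max_{\|v\|_\infty\le1}\|Av\|$. This gives an explicit positive lower bound as soon as $\varphi'(0^+)$ exceeds the right-hand side (Theorem 3.1).
- The underlying inequality is attained. For $A=I$ and the truncated $\ell_p$ potential, the limiting lower bound is asymptotically exact (Theorem 4.1).
- The iterates converge for every definable potential. The limit is a critical point if $\varphi'(0^+)$ is infinite or exceeds an explicit level (Theorem 3.3). Without definability, convergence can fail even for $A=I$ (Theorem 4.2).

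The induction of [14] is replaced by test directions built from level sets of the iterate. Level sets are a classical tool for total variations that satisfy a coarea formula [6]. The isotropic discrete gradient has no such formula, but we only need a sign property, in the spirit of [17]. The convergence proof combines our bound with the conjugate potential function of Liu, Pong and Takeda [10]. Nonconvergent descent sequences are known for other specially built objectives [1, 4]. In our example the objective has the form of the imaging model, and only the scalar potential and the data are designed.

Section 2 contains the model and the level set inequality. Section 3 treats the algorithm, and Section 4 the examples. Section 5 concludes, and two verifications are deferred to the Appendix.

## 2. The model and theoretical analyses.

### 2.1. Basic notation.

Let $J=\{1,\dots,N\}$ be the set of pixels. Each $i\in J$ has a set of neighbors $\mathcal N_i\subset J\setminus\{i\}$, and
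$$d_iu=(u_j-u_i)_{j\in\mathcal N_i}$$
is the discrete gradient at $i$. We call $\{i\}\cup\mathcal N_i$ the *stencil* of $i$. In [14] the image is $n\times n$, and $\mathcal N_i$ consists of the right and lower neighbors. Sections 2 and 3 allow arbitrary stencils, so they also cover three-dimensional images.

We write $\|\cdot\|$ for the Euclidean norm, $e=(1,\dots,1)^T$, and
$$\Omega_1(u)=\{i:d_iu\ne0\},\qquad \Omega_0(u)=J\setminus\Omega_1(u),\qquad \mu=\max_{\|v\|_\infty\le1}\|Av\|.$$
Always $\mu\le\sqrt N\|A\|$. If $A$ has nonnegative entries, as in CT, then $\mu=\|Ae\|$.

### 2.2. The model.

For $\alpha>0$ and $0\le l_1<l_2$, consider
$$\min_{u\in\mathcal U}\ F(u):=\sum_{i\in J}\varphi(\|d_iu\|)+f(u),\qquad f(u)=\frac\alpha2\|Au-g\|^2,\qquad \mathcal U=[l_1,l_2]^N. \tag{1}$$
The following is assumed throughout.

**Assumption 1.** The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, and $\varphi(0)=0$.

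We call $\varphi$ *truncated* if, in addition, it is $C^1$ on $(0,\infty)$ outside a finite nonempty set $M$ of kinks, and it is constant beyond $\tau=\max M$. These are the potentials of [14].

For $t>0$, put $\partial^+\varphi(t)=[\varphi'(t^+),\varphi'(t^-)]$. Every $w\in\partial^+\varphi(t)$ is nonnegative and satisfies
$$\varphi(s)\le\varphi(t)+w(s-t)\quad(s\ge0),\qquad\text{in particular}\quad wt\le\varphi(t). \tag{2}$$

**Definition 2.1.** For $\Lambda\ge0$, let $\theta(\Lambda)=\inf\{t>0:\varphi'(t^+)\le\Lambda\}$, with $\inf\emptyset=+\infty$.

The function $\theta$ is nonincreasing, and $\theta(\Lambda)>0$ exactly when $\varphi'(0^+)>\Lambda$. For the two potentials used in the experiments of [14], with $0<p<1$ and $\lambda>0$, we have
$$\begin{aligned}
&\text{trunc-}\ell_p:&&\varphi(t)=\min\{t,\tau\}^p,&&\theta(\Lambda)=\min\{\tau,(p/\Lambda)^{1/(1-p)}\};\\
&\text{trunc-LN}:&&\varphi(t)=\ln(1+\lambda\min\{t,\tau\}),&&\theta(\Lambda)=\min\{\tau,(1/\Lambda-1/\lambda)_+\}.
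\end{aligned}$$

**Definition 2.2.** A point $u\in\mathcal U$ is *critical* if it minimizes $v\mapsto\sum_iw_i\|d_iv\|+f(v)$ over $\mathcal U$ for some finite weights satisfying
$$w_i\in\partial^+\varphi(\|d_iu\|)\ \text{ on }\Omega_1(u),\qquad 0\le w_i\le\varphi'(0^+)\ \text{ on }\Omega_0(u).$$

No support constraint appears in this definition. If $u$ is critical and no $\|d_iu\|$ is a kink of $\varphi$, then
$$\varphi(\|d_iv\|)-\varphi(\|d_iu\|)\ge w_i(\|d_iv\|-\|d_iu\|)-o(\|v-u\|)$$
for every $i$. Hence $F(v)\ge F(u)-o(\|v-u\|)$ on $\mathcal U$, which is Fréchet stationarity for (1).

### 2.3. Theoretical analyses of the model.

All our lower bounds come from the following inequality.

**Theorem 2.3.** *Let $Z\subset J$, let $w_i\ge0$ for $i\notin Z$, and let $h:\mathbb R^N\to\mathbb R$ be differentiable. Suppose that $u$ is a local minimizer of*
$$\sum_{i\notin Z}w_i\|d_iv\|+h(v)\quad\text{over}\quad\{v\in\mathcal U:\ d_iv=0\ \ \forall i\in Z\}.$$
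*Then*
$$w_i\le\frac1{\sqrt2}\|\nabla h(u)\|_1,\qquad\forall i\in\Omega_1(u). \tag{3}$$

**Proof.** Put $r=\nabla h(u)$. Let $s\in(l_1,l_2)$ differ from all pixel values of $u$, and define $\sigma_j=\operatorname{sign}(u_j-s)$.

The direction $-\sigma$ moves every pixel toward $s$, so $u-\epsilon\sigma\in\mathcal U$ for small $\epsilon>0$. Also, $d_iu=0$ implies $d_i\sigma=0$. Thus $u-\epsilon\sigma$ is feasible, and the terms with $i\in\Omega_0(u)$ remain zero. Differentiating at $\epsilon=0^+$ gives
$$\sum_{i\in\Omega_1(u)}w_i\frac{\langle d_iu,d_i\sigma\rangle}{\|d_iu\|}\le-\langle r,\sigma\rangle\le\|r\|_1. \tag{4}$$
Here
$$\langle d_iu,d_i\sigma\rangle=2\sum_{\substack{j\in\mathcal N_i\\ s\text{ between }u_i\text{ and }u_j}}|u_j-u_i|\ \ge0.$$
Therefore each single term on the left of (4) is at most $\|r\|_1$.

Fix $i\in\Omega_1(u)$, and let $D^\pm=\sum_{j\in\mathcal N_i}(\pm(u_j-u_i))_+$. If $D^+>0$, choose $s$ slightly above $u_i$. Then $s\in(l_1,l_2)$ and $\langle d_iu,d_i\sigma\rangle=2D^+$, so
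$$2w_iD^+\le\|r\|_1\|d_iu\|.$$
This also holds trivially if $D^+=0$. A level slightly below $u_i$ gives the same bound for $D^-$. Since $\|d_iu\|^2\le(D^+)^2+(D^-)^2$, squaring and adding yields $4w_i^2\le2\|r\|_1^2$. ∎

**Corollary 1.** *If $u^*$ is a local minimizer of (1), then $\|d_iu^*\|\ge\theta\big(\mu\sqrt{\alpha F(u^*)}\big)$ for all $i\in\Omega_1(u^*)$.*

**Proof.** Take $Z=\Omega_0(u^*)$, $h=f$ and $w_i\in\partial^+\varphi(\|d_iu^*\|)$. By (2), the weighted objective plus a constant majorizes $F$ on the feasible set, with equality at $u^*$. Hence Theorem 2.3 applies. It remains to note that $\|\nabla f(u^*)\|_1\le\alpha\mu\|Au^*-g\|\le\mu\sqrt{2\alpha F(u^*)}$. ∎

## 3. Numerical algorithm and its properties.

### 3.1. The algorithm.

Write $\Omega_0^k=\Omega_0(u^k)$ and $\Omega_1^k=\Omega_1(u^k)$.

**ISSAPGL** [14].

1. Choose $\rho>0$ and $u^0\in\mathcal U$.
2. For $k=0,1,\dots$:

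   (a) choose any $w_i^k\in\partial^+\varphi(\|d_iu^k\|)$ for $i\in\Omega_1^k$;

   (b) with $h_k(u)=f(u)+\frac\rho2\|u-u^k\|^2$, let $u^{k+1}$ be the unique solution of
$$\min_{u\in\mathcal U}\ H_k(u):=\sum_{i\in\Omega_1^k}w_i^k\|d_iu\|+h_k(u)\quad\text{s.t.}\quad d_iu=0\ \ \forall i\in\Omega_0^k. \tag{$\mathcal H_k$}$$

As in the analysis of [14], the subproblems are solved exactly. In [14] the very first step uses unit weights. We regard that step as an initialization and number the iterates from its output; see also Appendix 6.1.

### 3.2. Some properties of ISSAPGL.

We first recall the descent property from [14].

**Proposition 1.** *For all $k\ge0$,*
$$F(u^{k+1})+\frac\rho2\|u^{k+1}-u^k\|^2\le F(u^k). \tag{5}$$

**Proof.** By (2), the left-hand side is at most $F(u^k)+H_k(u^{k+1})-H_k(u^k)$. Since $u^k$ is feasible for $(\mathcal H_k)$, we have $H_k(u^{k+1})\le H_k(u^k)$. ∎

Thus $F(u^k)$ decreases to a limit $F_*\ge0$, and $\|u^{k+1}-u^k\|\to0$. The sets $\Omega_1^k$ decrease, so they equal a fixed set $S$ for all $k$ from some $K$ on. Define
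$$r^k=\nabla h_k(u^{k+1}),\qquad \Lambda_k=\sqrt{(\alpha\mu^2+\rho N)F(u^k)},\qquad \Lambda_*=\mu\sqrt{\alpha F_*}.$$
Then $\Lambda_0\ge\Lambda_1\ge\dots\ge\Lambda_*$. Our main result is the following.

**Theorem 3.1.** *Under Assumption 1, every sequence generated by ISSAPGL has the following properties.*

*(a) For every $k\ge0$ and every $i\in\Omega_1^{k+1}$,*
$$w_i^k\le\frac{\|r^k\|_1}{\sqrt2}\le\Lambda_k\qquad\text{and}\qquad\|d_iu^k\|\ge\theta(\Lambda_k). \tag{6}$$
*In particular, $\|d_iu^k\|\ge\theta(\Lambda_0)$ for all $i\in S$ and all $k\ge0$.*

*(b) If $\|d_iu^k\|<\theta(\Lambda_k)$, then $d_iu^l=0$ for all $l>k$. Apart from at most $N$ values of $k$,*
$$\text{either}\quad d_iu^k=0\quad\text{or}\quad\|d_iu^k\|\ge\theta(\Lambda_k),\qquad\forall i\in J.$$

*(c) For $i\in S$, we have $\limsup_kw_i^k\le\Lambda_*$ and $\liminf_k\|d_iu^k\|\ge\theta(\Lambda_*)$.*

*(d) Let $W>\Lambda_k$. Put $\hat w_i=\min\{w_i^k,W\}$ on $\Omega_1^k$ and $\hat w_i=W$ on $\Omega_0^k$. Then $u^{k+1}$ is the minimizer of $\sum_{i\in J}\hat w_i\|d_iu\|+h_k(u)$ over the whole box $\mathcal U$.*

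**Proof.** For any $u$, the definition of $\mu$ and the Cauchy–Schwarz inequality give
$$\|\nabla h_k(u)\|_1\le\alpha\mu\|Au-g\|+\rho\sqrt N\|u-u^k\|\le\sqrt{2(\alpha\mu^2+\rho N)\,h_k(u)}. \tag{7}$$

(a) Theorem 2.3 with $Z=\Omega_0^k$ and $h=h_k$ gives $w_i^k\le\|r^k\|_1/\sqrt2$. By (5), $h_k(u^{k+1})\le F(u^k)$, so (7) gives $\|r^k\|_1\le\sqrt2\Lambda_k$. Finally, $\varphi'(\|d_iu^k\|^+)\le w_i^k\le\Lambda_k$, and Definition 2.1 applies.

(b) By (a), such an index does not belong to $\Omega_1^{k+1}$, hence to no later support. Each exceptional $k$ therefore removes at least one index from the support.

(c) The first inequality of (7) gives
$$\|r^k\|_1\le\mu\sqrt{2\alpha F(u^{k+1})}+\rho\sqrt N\|u^{k+1}-u^k\|\longrightarrow\sqrt2\Lambda_*,$$
which proves the first claim. Take a subsequence along which $\|d_iu^k\|$ tends to its lower limit $t$ and $w_i^k\to w\le\Lambda_*$. If $t>0$, then $w\in\partial^+\varphi(t)$ by passing to the limit in (2), so $t\ge\theta(\Lambda_*)$. If $t=0$, then $\varphi'(0^+)=w\le\Lambda_*$, so $\theta(\Lambda_*)=0$.

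(d) Let $\hat H$ be the stated objective and $\hat u$ its minimizer over $\mathcal U$. By (2),
$$h_k(\hat u)\le\hat H(\hat u)\le\hat H(u^k)\le F(u^k).$$
Theorem 2.3 with $Z=\emptyset$, together with (7), shows that $\hat w_i\le\Lambda_k<W$ whenever $d_i\hat u\ne0$. Thus $d_i\hat u=0$ whenever $\hat w_i=W$. Consequently $\hat u$ is feasible for $(\mathcal H_k)$ and $H_k(\hat u)=\hat H(\hat u)$. Since $\hat H\le H_k$ on the feasible set of $(\mathcal H_k)$, we conclude that $\hat u=u^{k+1}$. ∎

**Remark 1.** If $\varphi'(0^+)=+\infty$, part (a) contains [14, Theorem 3.2] with $\tilde K=K$ and any $0<\eta<\theta(\Lambda_0)$. Replacing $F(u^0)$ by $\max_{\mathcal U}F$ makes the bound independent of the starting point. For trunc-$\ell_p$ and a nonnegative matrix $A$, it reads
$$\|d_iu^k\|\ge\min\left\{\tau,\ \left(\frac{p^2}{(\alpha\|Ae\|^2+\rho N)F(u^0)}\right)^{\frac1{2(1-p)}}\right\},\qquad i\in S,\ k\ge0.$$
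Suppose that $\|A\|=O(1)$, $\|g\|=O(\sqrt N)$, and the other parameters are fixed. Then $\mu^2=O(N)$ and $\max_{\mathcal U}F=O(N)$, so $\Lambda_0=O(N)$. For trunc-$\ell_p$, the threshold is then at least a constant times $N^{-1/(1-p)}$.

We now turn to convergence. A function is *definable* if its graph belongs to an o-minimal structure on the real field. By Wilkie's theorem [16], this includes every function built piecewise, with finitely many pieces, from polynomials, real powers, exponentials and logarithms. All potentials displayed in [14] are of this kind.

We use the Kurdyka–Łojasiewicz inequality [3, 2] in the uniform form of [5, Lemma 6]. Here $\partial$ denotes the limiting subdifferential.

**Lemma 3.2.** *Let $E$ be proper, lower semicontinuous and definable. Let $\Gamma\subset\operatorname{dom}\partial E$ be a compact set on which $E$ equals a constant $E_*$. Then there are $\epsilon>0$ and a continuous concave function $\chi$ on $[0,\epsilon)$, of class $C^1$ on $(0,\epsilon)$, with $\chi(0)=0$ and $\chi'>0$, such that*
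$$\chi'(E(z)-E_*)\,\|\xi\|\ge1$$
*whenever $\operatorname{dist}(z,\Gamma)<\epsilon$, $0<E(z)-E_*<\epsilon$ and $\xi\in\partial E(z)$.*

**Theorem 3.3.** *Let Assumption 1 hold, and let $\{u^k\}$ be generated by ISSAPGL, with any admissible weights at the kinks.*

*(a) If $\varphi$ is definable, then $\sum_k\|u^{k+1}-u^k\|<\infty$, and $\{u^k\}$ converges.*

*(b) If $\varphi'(0^+)>\Lambda_*$, in particular if $\varphi'(0^+)=+\infty$, then every cluster point $u^*$ is critical and satisfies $\Omega_1(u^*)=S$.*

**Proof.** Throughout, $k\ge K$. Put
$$V=\{u\in\mathcal U:d_iu=0\ \forall i\notin S\},\qquad \delta_k=\|u^{k+1}-u^k\|,\qquad t_i^k=\|d_iu^k\|.$$

(a) Following the idea of [10], we treat the weights as variables. Let $T=\max\{\|d_iu\|:i\in J,\ u\in\mathcal U\}$ and
$$\psi(w)=\max_{0\le t\le T}(\varphi(t)-wt),\qquad w\in\mathbb R.$$
This function is Lipschitz and definable. For $i\in S$, (2) gives
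$$\psi(w_i^k)=\varphi(t_i^k)-w_i^kt_i^k,\qquad\psi(w)\ge\psi(w_i^k)-(w-w_i^k)t_i^k. \tag{8}$$
Define
$$E(u,w)=\sum_{i\in S}\big(w_i\|d_iu\|+\psi(w_i)\big)+f(u)$$
on $V\times\mathbb R^S$, and $E=+\infty$ elsewhere. Then $E$ is definable and continuous on its closed domain. Moreover, $E(u,w)\ge F(u)$ and $E(u^k,w^k)=F(u^k)$.

Let $z^k=(u^{k+1},w^k)$. Since $u^{k+1}$ minimizes $E(\cdot,w^k)+\frac\rho2\|\cdot-u^k\|^2$,
$$F(u^{k+1})\le E(z^k)\le F(u^k)-\tfrac\rho2\delta_k^2.$$
Hence $\Delta_k:=E(z^k)-F_*$ decreases to zero, and
$$\Delta_k-\Delta_{k+1}\ge\tfrac\rho2\delta_{k+1}^2. \tag{9}$$

The function $E(\cdot,w^k)$ is convex. The optimality of $u^{k+1}$ and (8) therefore give, for all $(u,w)$,
$$E(u,w)-E(z^k)\ge-\rho\langle u^{k+1}-u^k,u-u^{k+1}\rangle+\sum_{i\in S}(w_i-w_i^k)(\|d_iu\|-t_i^k).$$
Replacing $\|d_iu\|$ by $t_i^{k+1}$ changes the right-hand side by $O(\|(u,w)-z^k\|^2)$. Thus
$$\xi^k=\big(-\rho(u^{k+1}-u^k),\ (t_i^{k+1}-t_i^k)_{i\in S}\big)$$
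is a Fréchet subgradient of $E$ at $z^k$. It satisfies $\|\xi^k\|\le C\delta_k$, where $C^2=\rho^2+\sum_i\|d_i\|^2$.

By Theorem 3.1(a), the weights lie in $[0,\Lambda_0]$, so $\{z^k\}$ is bounded. Its cluster set $\Gamma$ is compact, and $\operatorname{dist}(z^k,\Gamma)\to0$. On $\Gamma$ we have $E=F_*$ by continuity, and $0\in\partial E$ because $\xi^k\to0$.

If some $\Delta_k$ is zero, then $\{u^k\}$ is eventually constant by (9). Otherwise, Lemma 3.2, the concavity of $\chi$ and (9) give, for large $k$, that $\delta_k>0$ and
$$\chi(\Delta_k)-\chi(\Delta_{k+1})\ge\chi'(\Delta_k)(\Delta_k-\Delta_{k+1})\ge\frac{\rho\,\delta_{k+1}^2}{2C\delta_k}.$$
It follows that
$$2\delta_{k+1}\le\delta_k+\frac{2C}\rho\big(\chi(\Delta_k)-\chi(\Delta_{k+1})\big).$$
Summing over $k$ proves $\sum_k\delta_k<\infty$.

(b) By Theorem 3.1(c), $\|d_iu^*\|\ge\theta(\Lambda_*)>0$ on $S$, so $\Omega_1(u^*)=S$. Along a subsequence, $u^k\to u^*$, $u^{k+1}\to u^*$ and $w^k\to w^*$, where $w_i^*\in\partial^+\varphi(\|d_iu^*\|)$ and $w_i^*\le\Lambda_*$. Passing to the limit in $(\mathcal H_k)$ shows that $u^*$ minimizes
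$$\sum_{i\in S}w_i^*\|d_iu\|+f(u)+\tfrac\rho2\|u-u^*\|^2\quad\text{over }V.$$
The problem is convex, and the last term has zero gradient at $u^*$. So the same holds with any $\rho'>0$ in place of $\rho$.

Choose $W$ with $\Lambda_*<W<\varphi'(0^+)$, and then $\rho'$ with $(\alpha\mu^2+\rho'N)F_*<W^2$. Apply Theorem 3.1(d) to the step that starts at $u^*$ with weights $w^*$ and parameter $\rho'$. Dropping the proximal term as above, we find that $u^*$ minimizes
$$\sum_{i\in S}w_i^*\|d_iu\|+W\sum_{i\notin S}\|d_iu\|+f(u)$$
over $\mathcal U$. Hence $u^*$ is critical. ∎

## 4. Sharpness results.

In this section and the Appendix, the image is $n\times n$, $N=n^2$ and $\mathcal U=[0,1]^N$. The pixel in column $x$ and row $y$ has stencil $\{(x,y),(x+1,y),(x,y+1)\}$, with periodic boundary conditions.

Both constructions use a *wall*. This is a set of pixels of value $1$ in an image whose other values are below $1-\tau$. A stencil that meets the wall has either zero gradient, or gradient norm larger than $\tau$ and hence zero weight.

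**Theorem 4.1.** *Fix $\alpha,\rho>0$ and a truncated potential with $\tau<1$. For each even $n\ge8$ there is a pixel $P$ with the following properties.*

*(a) Suppose that the row space of $A$ contains the indicator vector of every image column. This holds if $A=I$, or if the measurements include the vertical line sums. Then, for every sufficiently small $t>0$, there are $g$ and a constant ISSAPGL sequence with*
$$\|d_Pu^k\|=t,\qquad w_P^k=\|r^k\|_1/\sqrt2.$$

*(b) Let $A=I$ and $\varphi'(0^+)=+\infty$. For large $n$, there are $g\in\mathcal U$ and a constant ISSAPGL sequence with $w_P^k=(1+O(1/n))\Lambda_*$. For trunc-$\ell_p$, the number $t_n=\|d_Pu^k\|$ satisfies*
$$t_n=(1+O(1/n))\,\theta(\Lambda_*)$$
*and is of exact order $N^{-1/(1-p)}$.*

*(c) Fix $n$ and $g$ as in (b), and let $t_n$ be the gradient norm at $P$ there. For every $k\ge0$ and every $\epsilon\in(0,t_n]$, some starting point gives $\|d_Pu^k\|=\epsilon$.*

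Part (c) shows that the exceptional iterations in Theorem 3.1(b) cannot be excluded. Even for fixed data, they can occur arbitrarily late and contain arbitrarily small nonzero gradients.

**Proof.** Write $n=2m$ and $P=(m,2)$. Let
$$L=\big(\{x<m\}\setminus\{(m-1,2)\}\big)\cup\{(m,3)\},\qquad R=\{m<x<n\}.$$
Both sets have $q=(m-1)n$ pixels. The wall is the complement of $L\cup R\cup\{P\}$ and has $O(n)$ pixels.

Put $c=(1-\tau)/2$. Let $v(t)$ be the image equal to
$$c-t/\sqrt2\ \text{ on }L,\qquad c\ \text{ at }P,\qquad c+t/\sqrt2\ \text{ on }R,\qquad1\ \text{ on the wall}.$$
We take $0<t\le\frac12\min\{c,\min M\}$, so that all values off the wall lie in $(0,1-\tau)$.

We have $d_Pv(t)=(t,-t)/\sqrt2$. Every other stencil lies in $L$, lies in $R$, or meets the wall. So $P$ is the only pixel with a nonzero weight.

The stencils of the pixels with $x\le m-3$, of $(m-2,y)$ with $y\ne2$, and of $(m-1,3)$ lie in $L$ and connect it. Those with $m<x\le n-2$ lie in $R$ and connect it. Hence any $z$ satisfying the support constraints of $v(t)$ has constant values $z_L$ on $L$ and $z_R$ on $R$.

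(a) Let $\sigma$ equal $1$ on columns $1,\dots,m-2$, equal $-1$ on columns $m+2,\dots,n-1$, and vanish elsewhere. Then $\|\sigma\|_1=N-4n$. Put $\beta=\sqrt2\varphi'(t)/\|\sigma\|_1$. By the assumption on $A$, we can choose $g$ with $\nabla f(v(t))=\beta\sigma$.

If $u^k=v(t)$, the derivative of $H_k$ at $v(t)$ in a direction $z$ as above is
$$\varphi'(t)\frac{z_R-z_L}{\sqrt2}+\frac{\beta\|\sigma\|_1}2(z_L-z_R)=0.$$
By convexity, $u^{k+1}=v(t)$. Then $r^k=\beta\sigma$, which gives the claimed equality.

(b) Fix $\beta=\alpha c/2$. For large $n$, choose $t_n$ with $\varphi'(t_n)=\beta(N-4n)/\sqrt2$. Then $t_n\to0$, and (a) applies with $g=v(t_n)-\beta\sigma/\alpha\in\mathcal U$. Only $O(n)$ gradients are nonzero, so
$$F_*=\frac{\beta^2N}{2\alpha}+O(n),\qquad\Lambda_*=\sqrt{\alpha NF_*}=\frac{\beta N}{\sqrt2}\big(1+O(1/n)\big).$$
This proves the claim about $w_P^k=\varphi'(t_n)$. The claims for trunc-$\ell_p$ follow from $t_n=(p/\varphi'(t_n))^{1/(1-p)}$.

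(c) The means of $g$ on $L$ and $R$ are $c-\gamma/\sqrt2$ and $c+\gamma/\sqrt2$, where $\gamma=t_n+\varphi'(t_n)/(\alpha q)$. Let $u^k=v(t)$ with $0<t\le t_n$, and first ignore the box in $(\mathcal H_k)$.

The wall values decouple and remain $1$. The rest of the problem is strongly convex and invariant under
$$(z_L,z_P,z_R)\mapsto(2c-z_R,\,2c-z_P,\,2c-z_L).$$
Its solution is therefore $v(s)$, where $s$ minimizes
$$\varphi'(t)|s|+\frac q2\big(\alpha(s-\gamma)^2+\rho(s-t)^2\big).$$
That is,
$$s=G(t):=\frac{\big(\alpha\gamma+\rho t-\varphi'(t)/q\big)_+}{\alpha+\rho}. \tag{10}$$
The map $G$ is continuous and nondecreasing, vanishes near $0$, and fixes $t_n$. It thus maps $(0,t_n]$ onto $[0,t_n]$. In particular, $v(G(t))\in\mathcal U$, so $u^{k+1}=v(G(t))$. Taking $k$ successive preimages of $\epsilon$ gives the required starting point. ∎

**Remark 2.** Some condition on $\varphi'(0^+)$ is necessary for a positive lower bound. Take trunc-LN with $\tau<1$, $A=I$, $\alpha q>\lambda^2$, and $g=v(\gamma)$ with $\gamma=\lambda/(\alpha q)$. The derivation of (10) still applies. Since $0<\lambda-\varphi'(t)\le\lambda^2t$,
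$$0<G(t)\le\frac{\rho+\lambda^2/q}{\rho+\alpha}\,t.$$
Thus $\|d_Pu^k\|$ tends to zero without ever vanishing.

The next result shows that definability cannot be dropped from Theorem 3.3(a). It is proved in Appendix 6.2.

**Theorem 4.2.** *Let $A=I$, $n\ge16$ and $\alpha,\rho>0$. There are data $g\in\mathbb R^N$, a starting point, and a truncated potential with $M=\{1/2\}$, $\varphi'(0^+)=+\infty$ and $\varphi'$ locally Lipschitz on $(0,1/2)$, such that the cluster points of the ISSAPGL sequence form a nondegenerate line segment.*

## 5. Conclusion.

Testing optimality with level sets gives an explicit lower bound for the ISSAPGL iterates that applies from the first step. For trunc-$\ell_p$ and normalized data, its order $N^{-1/(1-p)}$ is optimal. The same estimate bounds the surviving weights, which leads to convergence for all definable potentials. The assumptions of [14] alone do not imply convergence.

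The sharpness statements are worst-case statements about ISSAPGL sequences. They do not exclude better bounds for local minimizers or for a particular scanning geometry. For Lipschitz potentials with $\varphi'(0^+)\le\Lambda_*$, we do not claim that the limit is critical for (1).

## 6. Appendix.

### 6.1. The unit-weight initialization.

Every starting point $u^0$ used in Section 4 and Appendix 6.2 is the output of the unit-weight step of [14] for a suitable input $\tilde u\in\mathbb R^N$. To see this, put
$$\tilde u=u^0+\frac1\rho\Big(\nabla f(u^0)+\sum_id_i^T\zeta_i\Big),$$
where $\zeta_i=d_iu^0/\|d_iu^0\|$ on $\Omega_1^0$ and $\|\zeta_i\|<1$ on $\Omega_0^0$. Then $u^0$ minimizes $\sum_i\|d_iu\|+f(u)+\frac\rho2\|u-\tilde u\|^2$ over $\mathbb R^N$. It is therefore the output of that step provided that $\Omega_0(\tilde u)\subset\Omega_0^0$.

In both constructions, the stencil of each $i\in\Omega_1^0$ meets the stencil of some $l\in\Omega_0^0$. Some row of $d_i$ is then nonconstant on the stencil of $l$, so $d_id_l^T\ne0$. Thus $d_i\tilde u$ is a nonconstant affine function of $(\zeta_l)_{l\in\Omega_0^0}$. Almost every choice of these vectors gives $d_i\tilde u\ne0$ for all $i\in\Omega_1^0$, as required.

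### 6.2. The proof of Theorem 4.2.

We prescribe a nonconvergent sequence and then construct a potential that generates it.

*Step 1: the image.* Divide the upper left $15\times15$ pixels into blocks of size $3\times3$, labeled as follows:
$$\begin{matrix}X&X&X&X&X\\1&2&\cdot&3&4\\1&2&\cdot&3&4\\1&2&\cdot&3&4\\Y&Y&Y&Y&Y\end{matrix}$$
The wall consists of all pixels outside the labeled blocks, together with the lower right pixel of each labeled block. Region $a$ consists of the remaining pixels in the blocks labeled $a$. The region sizes are $m_X=m_Y=40$ and $m_1=\dots=m_4=24$.

Consider an image that equals $1$ on the wall and is constant on each region, with values below $1/2$. In the local coordinates of a labeled block:

- the stencils of $(1,1),(2,1),(1,2),(2,2)$ connect its eight non-wall pixels;
- the stencils of $(3,2),(2,3),(3,3)$ meet the wall;
- the gradient at $(3,1)$ has the jump to the block on the right as its only possibly nonzero component, and the same holds at $(1,3)$ for the block below.

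Hence the support constraints force constancy on each region. Nonzero weights occur only at the contacts belonging to the ten ordered pairs
$$(1,2),\quad(3,4),\quad(X,a),\quad(Y,a)\qquad(a=1,\dots,4).$$
The numbers of contact pixels are $n_{12}=n_{34}=3$ and $n_{Xa}=n_{Ya}=1$.

Choose base values
$$(c_1,c_2,c_3,c_4,c_X,c_Y)=\tfrac1{100}(2,1,5,3,8,13).$$
The ten differences $c_a-c_b$ are distinct positive multiples of $1/100$.

*Step 2: the sequence.* Let $\epsilon=\min\{10^{-3},\alpha/2\}$. For large real $\nu$, put
$$y(\nu)=\epsilon\sin(\ln\ln\nu),\qquad s_-(\nu)=\nu^{-1/2},$$
$$s_+(\nu)=\Big(\nu^{-1}+20(\alpha+\rho)\big(y(\nu+1)-y(\nu)\big)\Big)^{1/2}.$$
Since $y'=O(1/(\nu\ln\nu))$ and $y''=O(1/(\nu^2\ln\nu))$,
$$s_\pm(\nu)\sim\nu^{-1/2},\qquad s_\pm'(\nu)\sim-\tfrac12\nu^{-3/2}. \tag{11}$$
In particular, $s_\pm$ eventually decrease strictly to zero. We may therefore define functions $b_\pm$ on a right neighborhood of $0$ by
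$$3b_\pm(2s_\pm(\nu))=4\big(\alpha\mp y(\nu)\big)s_\pm(\nu)+24(\alpha+\rho)\big(s_\pm(\nu+1)-s_\pm(\nu)\big). \tag{12}$$
Differentiate (12) and divide by $s_\pm'(\nu)$. By (11), $y's_\pm/s_\pm'\to0$ and $s_\pm'(\nu+1)/s_\pm'(\nu)\to1$. Hence
$$6b_\pm'(2s_\pm(\nu))=4\big(\alpha\mp y(\nu)\big)+o(1).$$

Fix an integer $k_0$ such that, for $\nu\ge k_0$, we have $0<s_\pm\le\epsilon$, $s_\pm'<0$ and $\alpha\le6b_\pm'(2s_\pm)\le7\alpha$. With $b_\pm(0)=0$, the functions $b_\pm$ are increasing and Lipschitz on $[0,2s_\pm(k_0)]$.

Set
$$(\xi_1,\xi_2,\xi_3,\xi_4,\xi_X,\xi_Y)=(s_+,-s_+,s_-,-s_-,y,-y).$$
Let $u^k$ equal $1$ on the wall and $c_a+\xi_a(k_0+k)$ on region $a$. Then $u^k\in\mathcal U$, and all $u^k$ have the same gradient support.

*Step 3: the potential and the data.* Let $b_{12}=b_+$ and $b_{34}=b_-$. With $(\omega_1,\dots,\omega_4)=(1,1,-1,-1)$, define
$$b_{Xa}(z)=10\alpha z+\omega_az^2,\qquad b_{Ya}(z)=10\alpha z-\omega_az^2,\qquad|z|\le2\epsilon.$$
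All ten functions are increasing and Lipschitz. For each of the ten pairs $(a,a')$, prescribe
$$\varphi'(c_a-c_{a'}+z)=W_{aa'}-b_{aa'}(z),\qquad z\in\operatorname{dom}b_{aa'}.$$
This defines $\varphi'$ on ten disjoint compact intervals in $(0,1/2)$. Choose the constants $W_{aa'}$, proceeding from right to left, so that $\varphi'$ is positive and decreasing on their union.

Extend $\varphi'$ continuously as follows: linearly between the intervals, by a multiple of $t^{-1/2}$ to the left of them, and by a constant to the right up to $1/2$. Set $\varphi'=0$ beyond $1/2$, and $\varphi(t)=\int_0^t\varphi'$. This potential has all the properties stated in the theorem.

Let $g=1$ on the wall. On region $a$, let $g$ be the constant $g_a$ determined by
$$\alpha m_a(c_a-g_a)+\sum_{a'}n_{aa'}W_{aa'}-\sum_{a'}n_{a'a}W_{a'a}=0.$$
Here and below, the sums involve only the ten listed pairs.

*Step 4: verification.* We show that $u^{k+1}$ solves $(\mathcal H_k)$. By convexity, it suffices that the derivative of $H_k$ at $u^{k+1}$ vanishes in every direction that is constant on each region. The wall contributes nothing, because $u^{k+1}=u^k=g$ there and stencils meeting it carry no weight.

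Put $\nu=k_0+k$, $\xi_a=\xi_a(\nu)$ and $\bar\xi_a=\xi_a(\nu+1)$. By the choice of $g_a$, the condition for region $a$ is
$$m_a\big[\alpha\xi_a+(\alpha+\rho)(\bar\xi_a-\xi_a)\big]=\sum_{a'}n_{aa'}b_{aa'}(\xi_a-\xi_{a'})-\sum_{a'}n_{a'a}b_{a'a}(\xi_{a'}-\xi_a). \tag{13}$$

For $a=X$, the right-hand side equals
$$40\alpha y+2(s_+^2-s_-^2)=40\big[\alpha y+(\alpha+\rho)(y(\nu+1)-y(\nu))\big],$$
as required. For $a=Y$, both sides change sign.

For $a\in\{1,2,3,4\}$, we have
$$b_{Xa}(y-\xi_a)+b_{Ya}(-y-\xi_a)=-(20\alpha+4\omega_ay)\xi_a.$$
So the right-hand side of (13) is $3b_\pm(2s_\pm)+(20\alpha\pm4y)s_\pm$, with the upper sign for $a=1$ and the lower sign for $a=3$. By (12), this equals
$$24\big[\alpha s_\pm(\nu)+(\alpha+\rho)(s_\pm(\nu+1)-s_\pm(\nu))\big],$$
which is the left-hand side. The equations for $a=2$ and $a=4$ are the negatives of those for $a=1$ and $a=3$. Thus $\{u^k\}$ is generated by ISSAPGL.

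Finally, $s_\pm\to0$. Since $\ln\ln k\to\infty$ with increments tending to zero, the cluster set of $y(k_0+k)$ is $[-\epsilon,\epsilon]$. The cluster points of $\{u^k\}$ therefore form a nondegenerate segment. ∎
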